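# CONVERSES TO THE MARKOV–KREIN THEOREM USING THE TOPOLOGY OF MOMENT SPACES

Claude

*Autonomous unpublished manuscript*

For a Chebyshev system on an interval, moments can be matched with about half the number of atoms given by Carathéodory's theorem. Several converses are proved. Let $U$ be a finite dimensional space of continuous functions, containing the constants, on a compact Hausdorff space $E$ with more than $k\ge 2$ points. Every distribution agrees on $U$ with exactly one distribution having at most $k$ atoms if and only if $E$ is an arc and $U$ is a Chebyshev system of dimension $2k$. Existence alone requires much less. On an interval or a cube it suffices that no nonzero nonnegative member of $U$ have more than $k$ zeros, and for almost every smooth system this is also necessary. For a simple closed analytic curve spanning $R^{2k}$, mixtures of $k$ points cover the boundary of the convex hull only in the Chebyshev case. For Chebyshev constraints, a sufficient condition of Collins and Portnoy for locating extremal distributions is replaced by a necessary and sufficient one.

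*AMS subject classifications.* Primary 44A60, 41A55; secondary 52A20, 60E15.

*Key words and phrases.* Moment spaces, Chebyshev systems, Gaussian quadrature, Carathéodory number.

**1. Introduction.** The method of moment spaces replaces a search over all distributions by a search over those with few atoms. Collins and Portnoy [4] observed that $n$ atoms suffice for a criterion which depends on $n$ integrals and is maximized on the boundary of the moment space. Their example for the variance of an M-estimator shows that one cannot always do better. Motivated by Efron and Olshen [9], they also gave a condition on a curve in $R^3$ under which two explicitly located atoms suffice. That result belongs to the Markov–Krein theory [12], in which a Chebyshev hypothesis halves the number of atoms. The same theory underlies generalized Gaussian quadrature [14] and the method of moments for mixtures [13]. We ask how much of the hypothesis is necessary.

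Section 2 treats existence. It is standard that interior moment points need at most one atom more than boundary points; see [5] for bounds in terms of zeros. Fenchel [10] saved one atom from Carathéodory's bound for connected sets, and [2] contains further topological results of that kind. Micchelli and Pinkus [16] extended the Markov–Krein theory to weak Chebyshev systems. Closest to our result is the work of Baldi, Blekherman and Sinn [1], who found that on curves of genus one the need for the extra atom depends on the topology of the real locus. Theorem 1 gives a topological criterion for arbitrary continuous systems on polyhedra.

Section 3 contains the main converse: existence and uniqueness together force an interval and a Chebyshev system. This is a counterpart, for quadrature, of the theorems of Haar and Mairhuber [15] on uniqueness of best approximation. Section 4 characterizes the systems having the fewest atoms on the boundary. Section 5 returns to the problem of Collins and Portnoy.

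**2. The existence of rules.**

*Notation.* $E$ is a compact Hausdorff space, and $U\subset C(E)$ has basis $1,f_1,\dots,f_n$, with $n\ge1$. A distribution is a regular Borel probability measure, and sets of distributions carry the weak topology. Put
$$A(\mu)=\left(\int f_1\,d\mu,\dots,\int f_n\,d\mu\right),\qquad A(x)=A(\delta_x).$$
The range $K$ of $A$ is the moment space. It is a compact convex subset of $R^n$ with nonempty interior.

Let $B_k=B_k(E)$ be the compact set of distributions with at most $k$ atoms. A *$k$-rule* for $y\in K$ is a $\mu\in B_k$ with $A(\mu)=y$. A *contact set* is the zero set of a nonnegative $u\in U$, $u\not\equiv0$. Define
$$c=\min\{k:A(B_k)=K\},\qquad z=\sup\{|Z|: Z\text{ is a contact set}\}.$$
By the supporting hyperplane theorem, $Y=A^{-1}(\partial K)$ consists of the distributions supported in a contact set.

A finite set is *independent* if no nonzero signed measure on it annihilates $U$. The system $U$ is *Chebyshev* if no nonzero member has $n+1$ zeros, that is, if every set of $n+1$ points is independent. A distribution is *determinate* if no other distribution has the same image under $A$.

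On an interval $[\alpha,\beta]$, the *weight* of a set counts each interior point twice and each endpoint once. The weight of a distribution is that of its support, and $\Sigma_m$ is the set of distributions of weight at most $m$. We use two classical facts about a Chebyshev system of dimension $n+1$ on $[\alpha,\beta]$ ([12], Chapters I and II).

(C1) A nonzero member has at most $n$ zeros, even when interior zeros without a sign change are counted twice. This does not require the system to contain the constants.

(C2) $Y=\Sigma_n$, and its members are determinate. Each interior point of $K$ has exactly two representing distributions of weight $n+1$, and they depend continuously on the point. These *principal representations* are the upper one, which has an atom at $\beta$, and the lower one, which has not.

Applying (C2) to ordinary polynomials, and Carathéodory's corresponding theorem to trigonometric polynomials, gives
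$$\Sigma_m\cong S^{m-1},\qquad (B_k[\alpha,\beta],\Sigma_{2k-1})\cong(D^{2k-1},S^{2k-2}),\qquad B_k(S^1)\cong S^{2k-1}, \tag{2.1}$$
where $D^m$ is the closed ball. Cohomology is Čech cohomology over a field, and a tilde means that it is reduced. The standard results of algebraic topology used below are in [18].

LEMMA 1. *$\tilde H^{n-1}(Y)\ne0$. If $C\supset Y$ is a compact set of distributions with $\tilde H^{n-1}(C)=0$, then $A(C)=K$.*

PROOF. The surjection $A:Y\to\partial K$ has compact convex fibres. By the Vietoris–Begle theorem it induces an isomorphism in cohomology, and $\partial K\cong S^{n-1}$.

A point $y\in K\setminus A(C)$ would be interior to $K$. Following $A$ by radial projection from $y$ would then extend $A:Y\to\partial K$ to $C$. The isomorphism in degree $n-1$ would factor through $\tilde H^{n-1}(C)=0$, which is impossible. □

THEOREM 1. *Let $E$ be a compact polyhedron, and fix a homogeneous basis of $\tilde H^*(E;Q)$. If $z\le k$, then every point of $K$ has a $k$-rule, except possibly when*
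$$n=(d_1+1)+\cdots+(d_k+1), \tag{2.2}$$
*where $d_1,\dots,d_k$ are the degrees of $k$ basis elements, and only elements of odd degree may be repeated. In particular, $c\le z$ whenever $E$ is contractible.*

PROOF. Since $Y\subset B_k$, it suffices to show that $\tilde H^{n-1}(B_k;Q)=0$ unless (2.2) holds. A contraction of $E$ induces one of $B_k$, which settles the contractible case.

In general we use the comparison with symmetric joins found in Kallel and Karoui [11]. Let $J$ be the $k$-fold join of $E$, and let $\mathfrak S_k$ be the symmetric group. Adding the masses at coincident points maps $J/\mathfrak S_k$ onto $B_k$.

The fibre over $\sum p_i\delta_{x_i}$ is the set of nonnegative arrays $(p_{ij})$ with nonincreasing rows, row sums $p_i$, and at most $k$ nonzero entries. It is star-shaped about the array with rows $(p_i,0,\dots,0)$. By the Vietoris–Begle theorem and the transfer isomorphism ([3], Chapter III),
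$$\tilde H^*(B_k;Q)\cong\tilde H^*(J/\mathfrak S_k;Q)\cong\tilde H^*(J;Q)^{\mathfrak S_k}.$$
The group $\tilde H^{n-1}(J;Q)$ has a basis of tensor products of $k$ basis elements whose degrees satisfy (2.2). Exchanging adjacent factors of degrees $d$ and $d'$ introduces the sign $(-1)^{(d+1)(d'+1)}$. A product containing a repeated element of even degree therefore averages to zero. □

The bound $c\le z$ is usually exact.

COROLLARY 1. *Let $E$ be an interval or a cube, and let $f_1,\dots,f_n$ be of class $C^2$. For Lebesgue almost every choice of polynomials $p_1,\dots,p_n$ of degree at most $2n+1$, the system spanned by $1,f_1+p_1,\dots,f_n+p_n$ has $c=z$.*

PROOF. The uniform distribution on an independent contact set is determinate. Hence $c\ge z$ if all contact sets are independent, and we show that this holds almost everywhere.

Write $h=(f_i+p_i)_{i\le n}$. Suppose that a contact set contains dependent points $x_1,\dots,x_r$. Their images lie in a hyperplane, so we may take $2\le r\le n+1$. Let $x_j$ lie in a relatively open face of $E$ of dimension $e_j$. There are unit vectors $\theta\in R^n$ and $\lambda\in R^r$, with $\sum\lambda_j=0$, such that:

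(i) $\theta\cdot h$ has the same value at all the $x_j$;

(ii) at each $x_j$ its derivatives along the face vanish;

(iii) the component of $\sum\lambda_jh(x_j)$ orthogonal to $\theta$ vanishes.

These are $(r-1)+\sum e_j+(n-1)$ equations of class $C^1$. Their derivative with respect to the polynomials is onto, because values and gradients at $r$ points can be prescribed freely. The parameters $(\lambda,x,\theta)$ have dimension $(r-2)+\sum e_j+(n-1)$, which is one less.

The solutions thus form a $C^1$ manifold of dimension smaller than that of the space of polynomials. Its projection to that space is null. There are finitely many choices of $r$ and of the faces. □

REMARK 1. The number $z$ is the largest number of maximizers of a nonconstant member of $U$, so it refers only to linear criteria. On an interval or cube, Theorem 1 shows that *every* criterion $T\circ A$ takes all its values on $B_z$. The assumption in [4] that $T$ be maximized on the boundary is not needed. Equality in $c\le z$ does require some restriction: for $n=1$ and connected $E$ one has $c=1$, whatever $z$ may be.

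For smooth functions on a $d$-dimensional cube, counting parameters gives $c\ge(n+1)/(d+1)$. This Gaussian value can be attained in every dimension.

EXAMPLE 1. Let the cube $E\subset R^d$ contain in its interior disjoint closed balls of radius 2 about $a_1,\dots,a_k$. Take smooth functions $0\le\chi_j\le1$ supported in these balls and equal to 1 on the concentric unit balls. Let $q$ be smooth, equal to $5|x-a_j|^2$ on the $j$th large ball, and positive elsewhere. The functions
$$u(x)=\sum_j\chi_j(x)\{s_j+v_j\cdot(x-a_j)\}+\Big(\sum_js_j\Big)q(x),\qquad s_j\in R,\ v_j\in R^d,$$
form a space of dimension $k(d+1)$ with a strictly positive member.

If $u\ge0$ and $u\not\equiv0$, then the $s_j$ are nonnegative and not all zero. Scale so that $\sum s_j=1$. Evaluation at distance $1/2$ from $a_j$ gives $|v_j|\le9/2$, so $u>0$ outside the open unit balls. Inside them its Hessian is $10I$. Thus $u$ has at most $k$ zeros, all interior and nondegenerate.

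This property survives division by the positive member. By compactness of the normalized nonnegative members, it also survives small $C^2$ changes of a basis. Approximating by polynomials and applying Theorem 1, we obtain a space of polynomials of dimension $k(d+1)$, containing 1, for which every distribution has a $k$-rule.

**3. The uniqueness of rules.** In contrast with Example 1, uniqueness leaves only the classical case. Nothing is assumed below about the dimension, connectedness or smoothness of $E$, or about the value of $n$.

THEOREM 2. *Let $k\ge2$, and let the compact Hausdorff space $E$ have more than $k$ points. Every point of $K$ has exactly one $k$-rule if and only if $E$ is homeomorphic to a closed interval and $U$ is a Chebyshev system of dimension $2k$.*

Two lemmas are needed. In this section and in Theorem 3, coefficients are in $Z_2$, and $\dim$ means cohomological dimension over $Z_2$. For compact metric spaces it has the following properties [6].

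- It is monotone and is additive on products.
- It agrees with the usual dimension on polyhedra and manifolds.
- A countable union of closed sets of dimension at most $d$ has dimension at most $d$.
- $H^q_c(V)=0$ for $V$ open in $X$ and $q>\dim X$.

Write $G=B_k\setminus B_{k-1}$. If $N_1,\dots,N_k$ are disjoint open subsets of $E$, the members of $B_k$ having an atom in each form an open set homeomorphic to
$$N_1\times\cdots\times N_k\times R^{k-1}. \tag{3.1}$$

LEMMA 2. *If $E$ is compact metric, has at least $k$ points, and has finite dimension $d$, then $\dim B_k=k(d+1)-1$.*

PROOF. $B_k$ is a countable union of compact sets of the form $C_1\times\cdots\times C_j\times\Delta^{j-1}$, where $j\le k$, the $C_i$ are disjoint closed subsets of $E$, and $\Delta^{j-1}$ is a closed simplex of positive weights. This gives the upper bound.

For the lower bound we need $k$ disjoint closed sets of dimension $d$. If $d=0$, use points. If $d\ge1$, there are infinitely many points all of whose closed neighbourhoods have dimension $d$. Otherwise $E$ would be a countable union of closed sets of smaller dimension. □

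LEMMA 3. *Let $k\ge2$, and let $E$ be compact metric with $\dim E\ge1$. If $B_k$ is homeomorphic to a finite dimensional closed ball, then $E$ is an arc. If $B_k$ is homeomorphic to a sphere, then $E$ is a circle.*

PROOF. Since $E$ embeds in $B_k$, its dimension $d$ is finite. By Lemma 2, $B_k$ has dimension $m=k(d+1)-1\ge3$, and $B_{k-1}$ has dimension $m-d-1$.

Let $M$ be the sphere, or the interior of the ball, and let $F=M\cap B_{k-1}$. By duality,
$$H_i(M,M\setminus F)\cong H_c^{m-i}(F)=0\qquad(i\le d).$$
Hence $M\setminus F$ is connected, and $H_1(M\setminus F)=0$ if $d\ge2$. The same holds for $G$, since $G$ is a manifold, possibly with boundary, whose interior is $M\setminus F$.

It follows that $E$ is connected. Otherwise it would have an infinite proper subset that is open and closed, and the number of atoms in that subset would be a nonconstant continuous function on $G$. Also $E$ is locally connected, because the open sets (3.1) are.

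We next show that $E$ contains no *triod*, a union of three arcs meeting only at a common endpoint. Suppose it contains one. After shortening a leg, we have a triod $T$ and an arc of $E$ disjoint from $T$.

If $d=1$, let one atom range over $T$ and the other $k-1$ over disjoint subarcs of that arc. This embeds $T\times[0,1]^{m-1}$ in an $m$-dimensional ball or sphere, contrary to invariance of domain.

If $d\ge2$, we use the exchange device familiar from Mairhuber's theorem. Give all atoms mass $1/k$, and keep $k-2$ of them fixed outside $T$. Exchange the other two inside $T$ without letting them meet. This is a loop in $G$ which permutes the atoms by a transposition. The sign of the permutation is thus a nonzero homomorphism $\pi_1(G)\to Z_2$, contrary to $H_1(G)=0$.

A nondegenerate locally connected metric continuum without a triod is an arc or a circle ([17], Chapter VIII). The two cases are distinguished by (2.1). □

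PROOF OF THEOREM 2. For a Chebyshev system of dimension $2k$ on an interval, existence follows from (C2). Uniqueness follows from the independence of any $2k$ points.

Conversely, suppose that $A:B_k\to K$ is bijective. It is then a homeomorphism, so $E$ is metrizable and $B_k$ is an $n$-ball.

If $\dim E=0$, Lemma 2 gives $n=k-1$. But the members of $B_k$ supported on $k+1$ given points form a $(k-1)$-sphere, which does not embed in $R^{k-1}$. By Lemma 3 we may therefore take $E=[\alpha,\beta]$, and then $n=2k-1$. A homeomorphism of balls preserves boundaries, so (2.1) gives
$$B_k\cap Y=\Sigma_{2k-1}. \tag{3.2}$$
In particular, no contact set contains $k$ interior points. Every contact set thus has at most $k+1$ points.

Suppose that some $2k$ points are dependent. Normalizing the positive and negative parts of a dependence gives distributions $\mu,\nu$ with disjoint supports, at most $2k$ atoms in all, and $A(\mu)=A(\nu)$. By uniqueness one of them, say $\nu$, has at least $k+1$ atoms. Then $\mu$ has at most $k-1$ atoms, and $\mu\in Y$ by (3.2).

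A contact set supporting $\mu$ also supports $\nu$. It therefore has at least $k+2$ points, a contradiction. □

REMARK 2. Both restrictions are needed. For $k=1$ the affine functions on any convex body give unique rules. So does $U=C(E)$ when $|E|\le k$.

REMARK 3. In estimating a mixing distribution with $k\ge2$ atoms on an infinite compact parameter space, one would like the moment equations to have exactly one solution at every feasible moment vector. By Theorem 2, no finite set of continuous moment functions achieves this outside the one-parameter Chebyshev setting.

**4. Systems with the fewest boundary atoms.** We now consider the boundary of $K$, on which the maxima in [4] are attained. Uniqueness is no longer assumed.

THEOREM 3. *Let $E$ be a compact connected manifold of dimension $d\ge1$, with or without boundary. Then $z\ge n/(d+1)$. Equality holds if and only if either*

(i) *$E$ is a circle and $U$ is Chebyshev, or*

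(ii) *$K$ is strictly convex and $A$ maps $E$ homeomorphically onto $\partial K$.*

PROOF. We may assume that $k=z$ is finite. Since $Y\subset B_k$, Lemmas 1 and 2 give $n\le k(d+1)$. Equality is clear in case (ii). In case (i), apply (C1) on an arc whose interior contains a given contact set. This gives $2k\le n$, and hence equality.

Now suppose that $n=k(d+1)$, and put $m=n-1$. Since $\dim B_{k-1}<m$, the exact sequence
$$H_c^m(Y\cap G)\longrightarrow H^m(Y)\longrightarrow H^m(Y\cap B_{k-1})=0$$
shows that $H^m_c(Y\cap G)\ne0$.

By duality, a proper closed subset of a connected $m$-manifold without boundary has $H_c^m=0$. If $E$ had a boundary, attaching an open collar to $E$ would exhibit $Y\cap G$ as such a subset. So $E$ has no boundary, $G$ is a connected $m$-manifold, and $Y\supset G$. Taking closures gives $Y=B_k$.

Every set $S$ of $k$ points now lies in a contact set, and so is a contact set. For $s\in S$, replace $s$ by a point outside $S$. The new contact set comes from a member of $U$ which vanishes on $S\setminus\{s\}$ but not at $s$. Hence $S$ is independent.

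It follows that every member of $B_k$ is determinate, and that $A:B_k\to\partial K$ is a homeomorphism. If $k=1$, this is (ii). If $k\ge2$, Lemma 3 shows that $E$ is a circle, so $n=2k$. A dependence among $2k+1$ points would have a positive or negative part with at most $k$ atoms, contrary to determinacy. Thus (i) holds. □

COROLLARY 2. *On a circle, $c\le z$ unless $U$ is Chebyshev, in which case $c=z+1$.*

PROOF. With $k=z$, condition (2.2) reads $n=2z$. By Theorem 3 this holds exactly for Chebyshev systems, since (ii) is here a special case of (i). In that case $A(B_z)=\partial K$. Every interior point lies on a segment from a fixed $A(x)$ to $\partial K$, so one further atom suffices. □

The number $z$ limits *all* representations of boundary points. For analytic curves it is enough that each boundary point have *some* short representation.

THEOREM 4. *Let $E$ be a circle, and let $x\mapsto A(x)$ be real analytic and one-to-one. Every point of $\partial K$ has a representation with at most $n/2$ atoms if and only if $U$ is Chebyshev.*

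PROOF. Sufficiency follows from Theorem 3. For necessity, identify $E$ with its image and let $k=\lfloor n/2\rfloor$.

All sets below are definable from restricted analytic functions, so the dimension theory of o-minimal structures applies [7, 8]. Dimension does not increase under definable maps or finite-valued correspondences, and $\dim(\bar Q\setminus Q)<\dim Q$ for nonempty $Q$. From $\partial K\subset A(B_k)$ we get $n-1\le2k-1$, so $n=2k$.

By analyticity, a hyperplane meets $E$ in a finite set. Each proper face $F$ of $K$ is therefore a polytope, and the hypothesis gives $\dim F\le k-1$.

Let $E_0\subset E$ be the closure of the set of extreme points of $K$. All but finitely many of its points are extreme. Put $Z(F)=F\cap E_0$, and call a proper face $F$ *regular* if $Z(F)$ is independent and *singular* otherwise. Write $F(S)$ for the smallest face containing $S$.

*Step 1. Every singular face $F$ equals $F(S)$ for some $S\subset Z(F)$ with $|S|\le\dim F$.*

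A minimal dependent subset of $Z(F)$ has $r\ge3$ points and affine dimension $r-2$. It splits into two parts whose convex hulls share a relative interior point. If $S_0$ is the smaller part, then $F(S_0)$ contains all $r$ points, and
$$|S_0|\le\lfloor r/2\rfloor\le r-2\le\dim F(S_0).$$
Now add points of $Z(F)$ lying outside the current face, one at a time, until $F$ is reached. Each addition raises the dimension, which proves the assertion.

Consequently the union of the singular faces has dimension at most $2k-2$, and is nowhere dense in $\partial K$.

*Step 2. Every singular face equals $F(S)$ for some $S$ in a fixed definable family of dimension at most $k-2$.*

Step 1 covers faces of dimension at most $k-2$. If $Z(F)$ contains one of the finitely many nonextreme points $x$ of $E_0$, then $\dim F(\{x\})\ge1$. In that case $F$ is generated by $x$ and at most $k-2$ further points.

In the remaining case $F$ has dimension $k-1$ and more than $k$ vertices. Choose $y\in F$ outside the affine hull of every $k-1$ points of $Z(F)$. By Step 1,
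$$y=\lim_{j\to\infty}\sum_{i=1}^kp_{ji}x_{ji},$$
where the $j$th sum is a convex combination of vertices of a regular face. Pass to a subsequence with $p_{ji}\to p_i$ and $x_{ji}\to x_i\in E_0$. Those $x_i$ with $p_i>0$ lie in $F$. By the choice of $y$, all $p_i$ are positive and the $x_i$ are independent.

The $x_i$ thus span a $(k-1)$-simplex properly contained in $F$. Some facet of this simplex meets the relative interior of $F$, and its vertex set $S$ has $F(S)=F$.

Let $Q\subset E^{k-1}$ consist of the tuples generating faces of dimension at most $k-2$. Then $S\notin Q$, whereas the corresponding tuples of the $x_{ji}$ belong to $Q$. So $S\in\bar Q\setminus Q$, a set of dimension at most $k-2$.

*Step 3. Every $k$ points of $E$ lie in a proper face.*

Let $C$ be the connected $k$-manifold of $k$-point subsets of $E$. Let $\Omega\subset C$ be the closed set of those contained in $Z(F)$ for some proper face $F$. Let $P\subset C$ be the closure of the set of those contained in $Z(F)$ for some singular $F$.

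By Step 2, $\dim P\le k-2$, so $C\setminus P$ is connected and dense. The simplices spanned by members of $\Omega$, together with $A(B_{k-1})$, cover $\partial K$. Hence $\dim\Omega=k$, and $\Omega\setminus P$ is nonempty.

We show that $\Omega\setminus P$ is open. Let $S$ belong to it, let $\mu$ be uniform on $S$, and put $y=A(\mu)$. The face $F(S)$ is regular, so $\mu$ is the only distribution on $E_0$ representing $y$.

By compactness, any distribution on $E_0$ representing a nearby boundary point $y'$ is close to $\mu$. Its support therefore contains a $k$-point set $S'$ close to $S$, and $S'\notin P$. Thus $F(\{y'\})$ is regular with vertex set $S'$. The representing distribution on $E_0$ is then unique, lies in $G$, and depends continuously on $y'$.

We have obtained a continuous injection from a neighbourhood of $y$ in $\partial K$ into $G$. Both are manifolds of dimension $2k-1$, so its image is open. Hence $\Omega$ contains a neighbourhood of $S$.

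Being open and closed in $C\setminus P$, the set $\Omega\setminus P$ is all of $C\setminus P$. Therefore $\Omega=C$ and $E_0=E$.

*Step 4.* Suppose that a singular face exists, and take $S$ as in Step 1. Add points outside the current face, one at a time, until there are $k$ points. By Step 3 the faces remain proper. The last has dimension at least $k$, which is impossible.

All proper faces are therefore regular. Hence $z\le k$, and Theorem 3 shows that $U$ is Chebyshev. □

REMARK 4. Neither hypothesis on the curve can simply be omitted. This is shown in the plane by a convex polygon and by a circle traversed twice.

On an interval the answer depends on parity. Let $W$ be the supremum of the weights of contact sets. Call a tuple $\alpha\le t_0<\cdots<t_n\le\beta$ *admissible* if $n$ is even, or if $n$ is odd and the tuple contains an endpoint. With $f_0=1$, put
$$D(t_0,\dots,t_n)=\det[f_i(t_j)]_{i,j=0}^n .$$

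THEOREM 5. *Let $E=[\alpha,\beta]$ and $A(\alpha)\ne A(\beta)$. Then $W\ge n$, with equality if and only if $D\ne0$ on all admissible tuples. If $n<W<\infty$, every point of $K$ has a representation of weight at most $W$.*

PROOF. The last assertion is Lemma 1 with $C=\Sigma_W\cong S^{W-1}$.

Suppose that $W\le n$. Then $Y$ is a closed subset of $\Sigma_n\cong S^{n-1}$ with $\tilde H^{n-1}(Y)\neq0$. So $Y=\Sigma_n$ and $W=n$.

Every set $S$ which is maximal among sets of weight at most $n$ is thus a contact set. Replacing an interior point of $S$ by an interior point outside $S$ preserves maximality. As in Theorem 3, a signed measure on $S$ annihilating $U$ therefore vanishes at interior points. It vanishes altogether because $A(\alpha)\ne A(\beta)$. Hence every member of $\Sigma_n$ is determinate.

Consider a dependence on an admissible tuple. If $n$ is even, its positive or negative part has at most $n/2$ atoms. If $n$ is odd, the weights of the two parts total at most $2n+1$. In both cases one part has weight at most $n$, contrary to determinacy. So $D\ne0$.

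Conversely, let $D\ne0$ on admissible tuples. If $n$ is even, (C1) gives $W\le n$. Let $n=2k-1$. The members of $U$ vanishing at $\alpha$ form a Chebyshev system of dimension $n$ on each $[\alpha',\beta]$ with $\alpha<\alpha'<\beta$. By (C1), a contact set containing $\alpha$ has weight at most $n$. It is part of an admissible tuple, and so is independent. The same holds at $\beta$.

Given interior points $t_1<\cdots<t_{k-1}$, choose $u_\varepsilon\in U$ of norm one vanishing at $\alpha$ and at each $t_i$ and $t_i+\varepsilon$. By (C1) it changes sign at these interior zeros and has no other zeros. After a choice of signs, a subsequential limit as $\varepsilon\to0$ is nonnegative and vanishes at $\alpha,t_1,\dots,t_{k-1}$.

Distributions on such sets, and on their analogues at $\beta$, are dense in $\Sigma_n$. Taking limits again, every member of $\Sigma_n$ is supported in a contact set containing an endpoint, and is therefore determinate.

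Thus $A$ embeds the sphere $\Sigma_n$ in the sphere $\partial K$ of the same dimension. Such an embedding is onto. Determinacy now gives $Y=\Sigma_n$, so $W=n$. □

REMARK 5. For even $n$ and $A(\alpha)\ne A(\beta)$, the Chebyshev property can thus be tested on nonnegative functions alone. The role of parity, and the passage from determinacy to independence, have a discrete precedent in the theory of cyclic polytopes [19]. There the facial structure is given. Here it is forced by the bound on $W$.

**5. An application: Locating the extremal distributions.** Let $V$ be a Chebyshev system of dimension $n\ge2$ on $[\alpha,\beta]$, with basis $1,f_1,\dots,f_{n-1}$. Let $g=f_n\notin V$ be continuous. We wish to maximize and minimize $\int g\,d\mu$ when the moments of $V$ are fixed. Since the constraints are now assumed Chebyshev, Theorem 5 has an elementary companion with weak inequalities. Its sufficiency part follows the classical argument of Markov and Krein.

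THEOREM 6. *For $V$ and $g$ as above, the following are equivalent.*

(a) *At every interior point of the moment space of $V$, both the maximum and the minimum are attained at principal representations for $V$.*

(b) *$D$ does not take both signs on admissible tuples.*

PROOF. Change the sign of $f_1$ if necessary so that the determinants of $V$ on increasing tuples are positive. Expansion along the last row gives
$$D(t_0,\dots,t_n)=\int g\,d\sigma,\qquad \sigma=\sum_{j=0}^n(-1)^{n-j}M_j\delta_{t_j},\quad M_j>0, \tag{5.1}$$
where $\sigma$ annihilates $V$. The principal representations for $V$ have weight $n$.

Assume (a). Since $g\notin V$, the maximum exceeds the minimum at every interior point. By continuity and connectedness, the same principal representation gives the maximum throughout. Replacing $g$ by $-g$ if necessary, take it to be the upper one.

After a common scaling, $\sigma^+$ and $\sigma^-$ are distinct distributions with the same moments for $V$. Their moment point is interior by (C2). If $n$ is even, or if $n$ is odd and $t_0=\alpha$, then $\sigma^-$ is its lower principal representation. If $n$ is odd and $t_n=\beta$, then $\sigma^+$ is its upper one. In each case (5.1) gives $D\ge0$.

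Assume (b), say with $D\ge0$. Let $S$ be the support of a principal representation. Replace each interior $t\in S$ by the pair $t,t+\varepsilon$, and let $v_\varepsilon\in V$ interpolate $g$ at the resulting $n$ nodes.

These nodes and any further point form an admissible tuple, since $S$ contains an endpoint when $n$ is odd. By (5.1), outside the short intervals $g-v_\varepsilon$ is nonpositive if $\beta\in S$, and nonnegative otherwise.

Normalize and pass to a limit. This gives a nonzero function $\lambda g-v$, with $\lambda\ge0$ and $v\in V$, which has that sign everywhere and vanishes on $S$. By (C1) applied to $V$, $\lambda>0$. Integration shows that the representation gives the maximum if $\beta\in S$, and the minimum otherwise. □

For $n=3$ and $V$ spanned by $1,x,f$, with $f$ strictly convex or strictly concave, the principal representations are the two-point distributions in formula (4.15) of [4]. Theorem 6 states exactly when they give the sharp bounds. The condition is strictly weaker than the sign condition used there.

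EXAMPLE 2. (Given mean and variance.) Let $f(x)=x^2$. Then $D$ has the sign of the third divided difference of $g$. Condition (b) says that the two slope functions
$$\frac{g(x)-g(\alpha)}{x-\alpha}\quad(\alpha<x\le\beta),\qquad \frac{g(x)-g(\beta)}{x-\beta}\quad(\alpha\le x<\beta)$$
are both convex or both concave. The hypothesis of Theorem 4 of [4] requires $g''$ to be monotone.

Take $g(x)=x^5-\tau x^3$ on $[-1,1]$. The second derivatives of the slope functions are $12x^2\mp6x+2-2\tau$, with minimum $5/4-2\tau$. For $0<\tau\le5/8$, the two-point bounds therefore hold for every feasible mean and variance, although $g'''=60x^2-6\tau$ changes sign twice.

For $0<\tau<5/8$, Theorem 5 gives $W=3$, and hence $z\le2$, for the system $1,x,x^2,g$. By Theorem 1 every distribution has a two-point rule for this system. The system is not Chebyshev, so by Theorem 2 some distribution has more than one.
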